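\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\newcommand\R{\mathbb R}
\newcommand\Rp{\R_{\geqslant0}}
\newcommand\eps{\varepsilon}
\newcommand\cost{\text{\upshape Cost}}
\newcommand\OPT{\text{\upshape OPT}}
\newcommand\nablaS{\nabla\mkern-2mu S}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the lower bound for entropy-like submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-like (EL) functions are continuous counterparts of the entropy
functions of multipartite secret sharing schemes. Csirmaz proved that if all
partial derivatives of an EL function drop by at least one across a secret
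sharing surface $S$, then its largest partial derivative at zero is at least
the ratio of any two coordinates of a normal of $S$.

A short proof of this theorem is given. The function is restricted to a curve
on $S$, a parabola is added, and the bound is read off at a minimum point of
the sum. Concavity is not invoked, nor is the monotonicity or the limit
behavior of the partial derivatives.

The argument applies to all non-decreasing Lipschitz functions, and in this
wider class the bound is exact in every dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Submodular functions of real variables are studied mostly for algorithmic
reasons, see \cite{bach,bian}. They also describe the large-scale behavior of
multipartite secret sharing. Here the participants form $n$ groups of
interchangeable members, and one wants to know how large the shares must be
compared to the secret \cite{beimel}. The basic entropy inequalities turn this
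question into a linear program for a submodular function on the integer grid
\cite{FMPV}. A continuous variant of the program was defined for two groups by
Csirmaz, Mat\'u\v s and Padr\'o \cite[Section 6]{CMP}, and for any number of
groups by Csirmaz \cite{Cs}. The unknown is an \emph{entropy-like} function
whose partial derivatives must drop by at least one across a given surface
$S$.

The main result of \cite{Cs}, Theorem 7 there, bounds the optimum from below
by the ratios of the coordinates of the normals of $S$; for the planar case
see also \cite[Theorem 6.7]{CMP}. The proof in \cite{Cs} compares one-sided
derivatives at the four corners of a shrinking rectangle. It rests on three
properties of entropy-like functions: they are concave along each coordinate,
their one-sided derivatives are non-increasing in every variable, and these
derivatives have the appropriate one-sided limits \cite[Claim 2 and Lemma
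3]{Cs}. We know of no other proof of the $n$-dimensional statement.

The proof given here needs none of the three properties. It uses only that the
function is non-decreasing and grows no faster than it does at zero. If the
bound failed, the restriction of the function to a curve on $S$ would have a
concave corner at \emph{every} point. No continuous function behaves this way:
after adding a steep parabola it has an interior minimum, and there is no
concave corner at a minimum.

Both ingredients have a history. Estimating one increment by monotonicity and
a parallel one by the cost occurs in \cite{Cs}, and in discrete form in
\cite[Lemma 3.2]{CMP}. Adding a parabola and taking the second difference at
an extremum is the classical device of Schwarz from the theory of
trigonometric series \cite{zygmund}; a similar step is routine for viscosity
solutions \cite{CEL}. What is new is to apply this device to the restriction
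to $S$, so that derivatives at different points need not be compared. The
theorem then appears as a relative of Hadamard's jump condition
\cite{hadamard}, by which the gradient of a continuous, piecewise smooth
function can jump only in the normal direction.

Section \ref{sec:EL} recalls entropy-like functions and proves the single fact
needed about them. Section \ref{sec:problem} states the optimization problem
and completes the proof of the bound. As a complement, Section
\ref{sec:lipschitz} shows that the bound is the best one which follows from
that fact. Two questions are posed in Section \ref{sec:conclusion}.

\section{Entropy-like functions}\label{sec:EL}

Definitions and notation are taken from \cite{Cs}. Order, minimum and maximum
of vectors are understood coordinatewise, and $e_1,\dots,e_n$ is the standard
basis of $\R^n$.

\begin{definition}\label{def:EL}
A function $f:\Rp^n\to\R$ is \emph{entropy-like}, or EL, if
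\begin{itemize}
\item[(a)] $f(0)=0$ and $f$ is non-decreasing;
\item[(b)] $f$ is submodular, that is,
$$
  f(x)+f(y)\ge f(\min(x,y))+f(\max(x,y));
$$
\item[(c)] $f$ has Diminishing Returns: if $y=x+\lambda e_k$ and
$\lambda,\eps>0$, then
$$
  f(y+\eps e_k)-f(y)\le f(x+\eps e_k)-f(x).
$$
\end{itemize}
\end{definition}

Write $f^-_k(x)$ and $f^+_k(x)$ for the left and right derivative of $f$ at
$x$ in the $k$-th variable. The \emph{cost} of $f$, which models the largest
share size and may be infinite, is
$$
  \cost(f)=\max\nolimits_k f^+_k(0).
$$
It is a standard observation that the cost limits the growth of $f$
everywhere.

\begin{claim}\label{claim:growth}
Let $f$ be an EL function of finite cost $C$. For all $x\ge0$, $w>0$ and
$1\le k\le n$,
\begin{equation}\label{eq:growth}
  0\le f(x+we_k)-f(x)\le Cw.
\end{equation}
In particular, $f$ is continuous.
\end{claim}
\begin{proof}
The first inequality is (a). For $y\ge0$ and $\eps>0$, apply (b) to the points
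$y$ and $(y_k+\eps)e_k$, and then use (c):
\begin{align*}
  f(y+\eps e_k)-f(y)&\le f((y_k+\eps)e_k)-f(y_ke_k)\\
                    &\le f(\eps e_k)-f(0).
\end{align*}
Going from $x$ to $x+we_k$ in $m$ steps of length $\eps=w/m$, the total gain
is therefore at most $w\,(f(\eps e_k)-f(0))/\eps$. As $m\to\infty$, this tends
to $wf^+_k(0)\le Cw$.
\end{proof}

\section{The optimization problem}\label{sec:problem}

A point of $\Rp^n$ stands for a set of participants, the coordinates measuring
its part in each group. The sets which can recover the secret are called
qualified, and a surface separates them from the rest.

\begin{definition}\label{def:surface}
An \emph{s-surface} is a compact, smooth, $(n-1)$-dimensional surface
$S\subset\Rp^n\setminus\{0\}$ such that all coordinates $\nablaS_k(x)$ of the
outward normal are positive at each $x\in S$. Its \emph{inner points} are
those which lie in the open orthant.
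\end{definition}

Smoothness is used only in this form: near an inner point, $S$ is the zero set
of a $C^1$ function whose gradient is an outward normal.

\begin{definition}\label{def:feasible}
An EL function $f$ is \emph{$S$-feasible} if
\begin{equation}\label{eq:drop}
  f^-_k(x)-f^+_k(x)\ge1
\end{equation}
for all inner points $x\in S$ and all $k$. The infimum of $\cost(f)$ over
these functions is $\OPT(S)$; it is $+\infty$ if there are none.
\end{definition}

For example, if $S$ is given by $\sum c_kx_k=M$ with positive constants, then
$\min\{\sum c_kx_k,M\}/\min c_k$ is $S$-feasible and has cost
$\max c_k/\min c_k$, see \cite{Cs}. By the following theorem this function is
optimal.

\begin{theorem}[Csirmaz \cite{Cs}]\label{thm:main}
If $x$ is an inner point of the s-surface $S$ and $1\le i,j\le n$, then
$$
  \OPT(S)\ge\frac{\nablaS_j(x)}{\nablaS_i(x)}.
$$
\end{theorem}
\begin{proof}
Let $f$ be $S$-feasible with finite cost $C$. By the implicit function theorem
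there is a curve of inner points of $S$,
$$
  \gamma(t)=x+te_i-\varphi(t)e_j,\qquad |t|\le\delta,
$$
where $\varphi$ is an increasing $C^1$ function with $\varphi(0)=0$ and
$\varphi'(0)=\nablaS_i(x)/\nablaS_j(x)$. (If $i=j$, take $\varphi(t)=t$.) We
must show that $C\varphi'(0)\ge1$.

The function $g(t)=f(\gamma(t))$ is continuous and non-negative. For $K>0$ let
$s$ minimize $g(t)+Kt^2$ on $[-\delta,\delta]$. Since $Ks^2\le g(0)$, we have
$s\to0$ as $K\to\infty$; take $K$ so large that $|s|<\delta$. Put
$p=\gamma(s)$, and for small $h>0$ put $w=\varphi(s)-\varphi(s-h)$. Then
\begin{align}
  2f(p)&\le g(s+h)+g(s-h)+2Kh^2,\label{eq:min}\\
  g(s+h)&\le f(p+he_i),\label{eq:right}\\
  g(s-h)&\le f(p-he_i)+Cw.\label{eq:left}
\end{align}
Here (\ref{eq:min}) says that the minimal value of $g(t)+Kt^2$ is at most the
average of the values at $s\pm h$. The other two lines follow from
(\ref{eq:growth}), as $\gamma(s+h)\le p+he_i$ and $\gamma(s-h)=p-he_i+we_j$,
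see Figure \ref{fig:proof}. Add the three lines and divide by $h$:
$$
  \frac{2f(p)-f(p-he_i)-f(p+he_i)}{h}\le C\,\frac wh+2Kh.
$$
As $h\to0$, the left side tends to $f^-_i(p)-f^+_i(p)\ge1$, and the right side
to $C\varphi'(s)$. Thus $C\varphi'(s)\ge1$, and $K\to\infty$ gives
$C\varphi'(0)\ge1$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
\draw[thick,domain=-2.2:2.5,smooth]
   plot (\x,{-0.6*(\x)+0.06*(\x)*(\x)});
\draw (2.5,-1.125) node[right] {$S$};
\draw (-1.5,0)--(1.5,0);
\draw[dashed] (-1.5,0)--(-1.5,1.035) (1.5,0)--(1.5,-0.765);
\fill (0,0) circle (1.5pt) (-1.5,0) circle (1.5pt) (1.5,0) circle (1.5pt)
      (-1.5,1.035) circle (1.5pt) (1.5,-0.765) circle (1.5pt);
\draw (0,0) node[above right] {$p$}
      (-1.5,0) node[below] {$p-he_i$}
      (1.5,0) node[above] {$p+he_i$}
      (-1.5,1.035) node[above right] {$\gamma(s-h)$}
      (1.5,-0.765) node[below left] {$\gamma(s+h)$}
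      (-1.5,0.5) node[left] {$w$};
\end{tikzpicture}
\caption{The points in the proof; $e_i$ is horizontal, $e_j$ is vertical}
\label{fig:proof}
\end{figure}

\begin{remark}
At the price of a deeper tool, it suffices that $\varphi$ is increasing and
differentiable at $0$. By Lebesgue's theorem \cite[Chapter 5]{royden} a
non-decreasing function $\psi$ on $[a,b]$ is differentiable almost everywhere,
and $\int_a^b\psi'\le\psi(b)-\psi(a)$. It applies to $\varphi$, and by
(\ref{eq:growth}) also to $g+C\varphi$. Hence $\varphi$ and $g$ are
differentiable at almost every $s$. At such a point (\ref{eq:min}) holds with
$o(h)$ in place of $2Kh^2$, and $C\varphi'(s)\ge1$ follows as above.
Integration gives $C\varphi(t)\ge t$ for $0<t\le\delta$, thus
$C\varphi'(0)\ge1$.
\end{remark}

\section{The Lipschitz case}\label{sec:lipschitz}

Apart from the normalization $f(0)=0$, the proof of Theorem \ref{thm:main}
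used only (\ref{eq:growth}) and (\ref{eq:drop}). We show that these two
conditions imply no better bound. Let $R(S)$ be the supremum of
$\nablaS_j(x)/\nablaS_i(x)$ over all inner points $x$ and all $i,j$. It is
finite because $S$ is compact.

\begin{theorem}\label{thm:exact}
Let the s-surface $S$ be the boundary, relative to $\Rp^n$, of a closed and
upward closed set $Q$ of qualified points. The smallest $C$ for which some
function $f:\Rp^n\to\R$ satisfies {\upshape(\ref{eq:growth})} everywhere and
{\upshape(\ref{eq:drop})} at the inner points of $S$ is $R(S)$.
\end{theorem}
\begin{proof}
We have seen that $C\ge R(S)$. For the converse let $d(y)$ be the $\ell_1$
distance of $y$ from $Q$, and put
\begin{equation}\label{eq:dist}
  f(y)=R(S)\,\big(d(0)-d(y)\big).
\end{equation}
The function $d$ is $1$-Lipschitz, and it is non-increasing as $Q$ is upward
closed. Thus (\ref{eq:growth}) holds with $C=R(S)$.

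Let $x\in S$ be an inner point, $N=\nablaS(x)$, and let $N_j$ be the largest
coordinate of $N$. Fix $i$. As $d$ vanishes on $Q$, we have $f^+_i(x)=0$. The
point $\gamma(-h)$ of the curve used above belongs to $Q$, hence
$$
  d(x-he_i)\le-\varphi(-h)=hN_i/N_j+o(h).
$$
On the other hand, a point $q\in Q$ nearest to $x-he_i$ is within distance
$2h$ of $x$. Near $x$ the set $Q$ lies on the outer side of $S$, so
$N\cdot(q-x)\ge-o(h)$, and
$$
  N_j\,d(x-he_i)\ge N\cdot(q-x+he_i)\ge hN_i-o(h).
$$
The two estimates give $f^-_i(x)=R(S)N_i/N_j\ge1$, which proves
(\ref{eq:drop}).
\end{proof}

Formula (\ref{eq:dist}) extends two constructions of \cite{Cs}: the one for
hyperplanes quoted in Section \ref{sec:problem}, and the second one for
strictly convex plane curves. We do not claim that it gives an EL function in
general.

\section{Conclusion}\label{sec:conclusion}

The lower bound of \cite{Cs} was derived from the growth estimate
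(\ref{eq:growth}) and the existence of a minimum of a continuous function on
an interval. Submodularity and Diminishing Returns entered only through that
estimate.

Problem 3 of \cite{Cs} asks for a surface with $\OPT(S)>R(S)$. By Theorem
\ref{thm:exact}, a proof of such an inequality must use more about EL
functions than (\ref{eq:growth}). It is natural to ask how much the remaining
properties can add.

\begin{problem}
Can $\OPT(S)$ be bounded from above in terms of $R(S)$ and $n$ alone?
\end{problem}

They add nothing whenever (\ref{eq:dist}) is an EL function, as then
$\OPT(S)=R(S)$.

\begin{problem}
For which s-surfaces in $\Rp^n$, $n\ge3$, is the function (\ref{eq:dist})
entropy-like?
\end{problem}

\end{document}
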